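\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Averaging Time of Sample Greedy Gossip: Exact Order at Fixed Accuracy, and Networks on Which Sampling Beats Greedy Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sample greedy gossip (SGG), a waking node activates each neighbour with probability $p$ and averages with the most discrepant active one. The known upper bound on its averaging time lies between the bounds for greedy gossip ($p=1$) and randomised gossip ($p=0$). This paper studies the averaging times themselves. On every connected network with $N\ge3$ nodes, for every $p$ and every $\epsilon\le1/4$, the $\epsilon$-averaging time lies between $N/(3\gamma_p)$ and $8N\log\epsilon^{-1}/\gamma_p$, where $\gamma_p$ is a nonlinear spectral gap. At fixed accuracy, the true times are therefore ordered like their bounds, up to constants. At high accuracy this fails. For each $0<p<1$ and each sufficiently small $\epsilon_0$, we construct a network on which SGG beats both greedy and randomised gossip, for all $\epsilon\le\epsilon_0$, by a factor of at least $c(\log\epsilon_0^{-1})^{\delta}$. Here $c,\delta>0$ depend only on $p$.
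\end{abstract}

\begin{IEEEkeywords}
Distributed averaging, Sample greedy gossip, Averaging time, Lower bound, Non-reversible dynamics
\end{IEEEkeywords}

\section{Introduction}

Networks of sensors and robots often need the average of their local measurements, with no fusion centre to compute it. Gossip algorithms obtain it through repeated exchanges between two neighbours. This paper examines how the choice of the neighbour affects the number of exchanges.

For randomised gossip, Boyd \emph{et al.} \cite{boyd} proved matching upper and lower bounds on the $\epsilon$-averaging time. Both have order $\log\epsilon^{-1}/\log\lambda_2(\overline W)^{-1}$, where $\overline W$ is the mean update matrix. In greedy gossip, due to \"Ustebay \emph{et al.} \cite{gge}, the waking node chooses its most discrepant neighbour. They derived an upper bound from the worst one-step contraction, and noted that their comparison with randomised gossip relates only upper bounds. Later work connects this rule to the Kaczmarz--Motzkin method \cite{loizou} and extends it to distributed optimisation \cite{verma,costantini}, again through one-step contraction. A lower bound for a different class of nonlinear local updates is known on the line graph \cite{ot}.

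Shin, He and Tsourdos \cite{sgg} introduced SGG, which inspects each neighbour only with probability $p$. Their Theorem 3 bounds its averaging time by
\begin{equation}\label{eq:old}
\frac{3\log\epsilon^{-1}}{\log\left(\lambda_2(\overline W)-\min_i\beta_i\right)^{-1}},
\end{equation}
where $\beta_i\ge0$ depends on the trajectory. Their Theorem 4 places this bound between those of greedy and randomised gossip. These results leave open both the size and the ordering of the true averaging times $T_p(\epsilon)$.

This paper addresses both questions. We first determine, within a factor of $40$, the expected squared error that SGG removes from any initial state in any number of iterations. It follows that $T_p(\epsilon)=\Theta(N/\gamma_p)$ for fixed $\epsilon\le1/4$, uniformly over connected networks and over $p$. It also follows that $T_p(\epsilon)\le6T_0(\epsilon)$ and $T_1(\epsilon)\le24\log(\epsilon^{-1})T_p(\epsilon)$. We then show that the logarithm cannot be replaced by a constant. For $0<p<1$ and all sufficiently small $\epsilon$,
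\begin{equation}\label{eq:summary}
c\,(\log\epsilon^{-1})^{\delta}\le\sup_{\mathcal G}\frac{\min\{T_0(\epsilon),T_1(\epsilon)\}}{T_p(\epsilon)}\le24\log\epsilon^{-1},
\end{equation}
where the supremum is over connected networks and $c,\delta>0$ depend only on $p$. Thus inspecting fewer neighbours can save an arbitrarily large factor in iterations. The same construction shows that, for every $p>0$, the best one-step bound can overestimate the averaging time by an unbounded factor as $\epsilon\to0$. This includes the bound of \cite{gge}.

The construction makes SGG emulate a non-reversible Ornstein--Uhlenbeck process, while greedy gossip on the same network emulates a reversible one. Acceleration of such processes by an antisymmetric drift is known \cite{hwang,lnp}, as is the reduction of their decay to that of the drift matrix \cite{ass}. We also use Kurtz's occupation measure method \cite{kurtz}, and the principle that a function of finite energy is nearly affine at most scales \cite{dorronsoro}. The new step is to realise such a drift by pairwise averaging on an undirected graph.

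Sec.~\ref{sec:alg} describes the algorithm, and Sec.~\ref{sec:conv} proves the bounds valid on all networks. Sec.~\ref{sec:net} constructs the separating networks. Sec.~\ref{sec:end} concludes.

\section{Algorithm Description}\label{sec:alg}

This section fixes the model and the notation. Let $\mathcal G$ be a connected undirected graph with $N\ge3$ nodes. Let $x(l)\in\R^N$ be the vector of node values after $l$ iterations, with the network average subtracted. Logarithms are natural.

At each iteration a uniformly random node $s$ wakes up, and each of its neighbours is activated independently with probability $p$. The candidate set $\mathcal A_s$ consists of the activated neighbours, or of one uniformly random neighbour if none is activated. These draws are independent across iterations. SGG selects $t\in\mathcal A_s$ maximising $|x_s-x_t|$, with ties broken uniformly, and replaces $x_s$ and $x_t$ by their mean. By a \emph{selection rule} we mean any way of choosing $t\in\mathcal A_s$. It may use the whole state and all past and future draws.

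As in \cite{sgg}, the $\epsilon$-averaging time of SGG is
\[
T_p(\epsilon)=\sup_{x(0)\ne0}\inf\left\{l:\Pr\left(\|x(l)\|\ge\epsilon\|x(0)\|\right)\le\epsilon\right\}.
\]
Define
\[
F_p(y)=\sum_{s=1}^N\E\max_{t\in\mathcal A_s}(y_s-y_t)^2,\qquad
\gamma_p=\min_{y\perp\mathbf 1,\ \|y\|=1}F_p(y).
\]
An exchange across a difference $\Delta$ lowers $\|x\|^2$ by $\Delta^2/2$. Hence SGG satisfies
\begin{equation}\label{eq:energy}
\E\left[\|x(l+1)\|^2\mid x(l)\right]=\|x(l)\|^2-\frac{F_p(x(l))}{2N}.
\end{equation}
We have $0<\gamma_p<2N$, since $\mathcal G$ is connected and one exchange cannot annihilate three nonzero entries.

\begin{remark}
At one end, $\lambda_2(\overline W)=1-\gamma_0/(2N)$. At the other, $1-\gamma_1/(2N)$ is the constant $A(G)$ of \cite{gge}, and $\gamma_1$ is the constant $\lambda_\infty$ of Bobkov, Houdr\'e and Tetali \cite{bht}.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

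This section estimates the error reduction from a given initial state. The bounds on the averaging time and the comparison of the algorithms are then deduced from it.

\subsection{Error Reduction Analysis}

We begin with the effect of the activation probability. The second inequality below is the one-step monotonicity proved in \cite[Theorem 2]{sgg}.

\begin{lemma}\label{lem:p}
If $0\le p\le q\le1$ and $q>0$, then $(p/q)F_q\le F_p\le F_q$.
\end{lemma}

\begin{proof}
Obtain the nodes activated at $p$ by keeping each node activated at $q$ with probability $p/q$. If none is activated at $q$, use the same fallback neighbour. Otherwise a maximiser survives with probability $p/q$. This gives the first inequality. For the second, $\mathcal A_s$ is uniform given its size, and its size is stochastically increasing in $p$. The expected maximum over a uniform subset increases with its size.
\end{proof}

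The error reduction is governed by the Moreau envelope
\[
\mathcal K_p(x,L)=\min_{y\in\R^N}\left\{\|x-y\|^2+\frac L{2N}F_p(y)\right\}.
\]

\begin{theorem}\label{thm:inst}
Fix $p\in[0,1]$, an initial state $x=x(0)$ and an integer $L\ge1$. For SGG, the reduction $D=\|x\|^2-\E\|x(L)\|^2$ satisfies
\[
\tfrac1{10}\mathcal K_p(x,L)\le D\le4\mathcal K_p(x,L).
\]
The upper bound holds for every selection rule.
\end{theorem}

\begin{proof}
For the upper bound we use the standard distance recursion of incremental subgradient methods \cite{nb}. An exchange with $\Delta=x_s(l)-x_t(l)$ changes $\|x(l)-y\|^2$ by
\[
-\tfrac12\Delta^2+\Delta(y_s-y_t)\le-\tfrac14\Delta^2+\max_{t'\in\mathcal A_s}(y_s-y_{t'})^2.
\]
Summing and taking expectations gives $0\le\|x-y\|^2-D/2+LF_p(y)/N$ for every $y$. Hence $D\le4\mathcal K_p(x,L)$.

For SGG, Eq.~\eqref{eq:energy} gives $D=\frac1{2N}\sum_{l<L}\E F_p(x(l))$. Choose $k<L$ with $\frac L{2N}\E F_p(x(k))\le D$. Write
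\[
x(k)-x=Y+\sum_{l<k}b_l,\qquad b_l=\E[x(l+1)-x(l)\mid x(l)].
\]
The vector $Y$ is a sum of martingale differences, and each step has squared length $\Delta^2/2$. Thus $\E\|Y\|^2\le D$. By Cauchy--Schwarz, simultaneously for all $y$,
\[
|\langle b_l,y\rangle|\le\frac{\sqrt{F_p(x(l))F_p(y)}}{2N}\le\frac{F_p(x(l))+F_p(y)}{4N}.
\]
We may therefore substitute $y=x(k)$, which gives $\E\sum_{l<k}\langle b_l,x(k)\rangle\le D$. Put $V=\E\|x(k)-x\|^2$. Since $\E Y=0$, we have $\E\langle Y,x(k)\rangle\le\sqrt{DV}$, and so
\[
V=\|x\|^2-\E\|x(k)\|^2+2\E\langle x(k)-x,x(k)\rangle\le3D+2\sqrt{DV}.
\]
This implies $V\le9D$. Taking $y=x(k)$ in the envelope yields $\mathcal K_p(x,L)\le V+D\le10D$.
\end{proof}

\begin{remark}
From every initial state and over every horizon, SGG removes at least $1/40$ of the expected squared error that any selection rule can remove. By Lemma~\ref{lem:p}, it also removes at least $p/40$ of what greedy gossip removes. These statements concern the error removed, not the error remaining.
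\end{remark}

\subsection{Convergence Bound}

Applying Theorem~\ref{thm:inst} to a minimiser of $F_p$ gives a lower bound on the averaging time.

\begin{theorem}\label{thm:time}
For $p\in[0,1]$ and $0<\epsilon\le1/4$,
\[
\frac N{3\gamma_p}\le T_p(\epsilon)\le\left\lceil\frac{3\log\epsilon^{-1}}{\log(1-\gamma_p/(2N))^{-1}}\right\rceil\le\frac{8N\log\epsilon^{-1}}{\gamma_p}.
\]
The lower bound holds for every selection rule.
\end{theorem}

\begin{proof}
Start from a unit vector $x$ attaining $\gamma_p$. If $\Pr(\|x(L)\|\ge\epsilon)\le\epsilon$, then $D\ge(1-\epsilon)(1-\epsilon^2)>2/3$. Taking $y=x$ in the envelope gives $D\le2L\gamma_p/N$, so $L\ge N/(3\gamma_p)$.

For any unit initial state, Eq.~\eqref{eq:energy} and Markov's inequality give
\[
\Pr(\|x(L)\|\ge\epsilon)\le\epsilon^{-2}(1-\gamma_p/(2N))^L.
\]
This proves the middle inequality. The last one uses $\gamma_p<2N$ to absorb the rounding.
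\end{proof}

\begin{remark}
The upper bound is the one-step argument of \cite{gge,sgg}, and the contribution here is the lower bound. In the worst case over initial states, $\min_i\beta_i$ in Eq.~\eqref{eq:old} equals $\min(F_p-F_0)/(2N)$ over unit vectors orthogonal to $\mathbf1$. This is at most $(\gamma_p-\gamma_0)/(2N)$, so Theorem~\ref{thm:time} implies that bound up to rounding.
\end{remark}

\begin{remark}
Consider a connected random geometric graph of radius $r$ in the unit square. The centred first coordinates $y$ satisfy $F_p(y)\le Nr^2$, and $\|y\|^2\ge N/13$ with high probability. Hence $T_p(\epsilon)\ge N/(39r^2)$ for all $p$ and $\epsilon\le1/4$. When $r^2$ is a sufficiently large multiple of $\log N/N$, randomised gossip already attains this order at fixed $\epsilon$ \cite{boyd,avin}. The gain of order $\log N$ suggested in \cite{gge} therefore does not occur there at fixed accuracy.
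\end{remark}

\subsection{Convergence Rate Comparison}

The next theorem compares the true averaging times.

\begin{theorem}\label{thm:comp}
For $0<p\le q\le1$ and $0<\epsilon\le1/4$,
\[
T_p(\epsilon)\le6T_0(\epsilon),\qquad
T_q(\epsilon)\le24\log(\epsilon^{-1})T_p(\epsilon),\qquad
T_p(\epsilon)\le\frac{24q}p\log(\epsilon^{-1})T_q(\epsilon).
\]
\end{theorem}

\begin{proof}
The last two inequalities follow from Theorem~\ref{thm:time} and Lemma~\ref{lem:p}. For the first, we follow \cite{boyd} and start randomised gossip from a unit eigenvector $x$ of $\overline W$ with eigenvalue $\lambda_2$. At $L=T_0(\epsilon)$ we have $\lambda_2^L=\E\langle x,x(L)\rangle\le2\epsilon\le\sqrt\epsilon$. Thus $(1-\gamma_p/(2N))^{6L}\le\epsilon^3$, and Theorem~\ref{thm:time} gives $T_p(\epsilon)\le6L$.
\end{proof}

\section{Network Construction}\label{sec:net}

This section shows that, for any distinct $p,q\in(0,1]$, the ratio $T_q/T_p$ can be arbitrarily large. The networks consist of large cliques joined by edges and by single nodes called relays. We study one relay, pass to a differential inclusion for the clique means, and arrange the relays so that it is nearly linear. From now on $t$ denotes time. Definitions made for $p$ apply equally to $q$.

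\subsection{Response of a Relay}

A \emph{relay} of type $(m,n)$, with $n\in\{1,2\}$, is a node with three groups of neighbours, of sizes $m_1=m_2=m$ and $m_3=n$. Suppose that group $i$ is held at the value $v_i$, and that each of its nodes, on waking, selects the relay with probability $p$. Call $z\in\R$ a \emph{tie} if two of the distances $|z-v_i|$ coincide. Otherwise, let $\chi_i(z,v)$ be the probability that a waking relay with value $z$ selects group $i$. It depends only on the order of the three distances.

Nonnegative measures $\nu_1,\nu_2,\nu_3$ on $\R$ form a \emph{balanced triple} at $v$ if $\nu=\sum_i\nu_i$ is a probability measure, $\nu_i=\chi_i\nu$ off the ties, and
\begin{equation}\label{eq:bal}
\sum_i\int\left[\psi\left(\frac{z+v_i}2\right)-\psi(z)\right]d(pm_i\nu+\nu_i)=0\qquad\text{for all }\psi\in C_c^1(\R).
\end{equation}
Put $r=p(2m+n)$. Eq.~\eqref{eq:bal} says that $\nu$ is stationary for the chain that makes move $i$, namely $z\mapsto(z+v_i)/2$, with probability $(pm_i+d\nu_i/d\nu)/(r+1)$. Every move at least halves the distance to $[\min v,\max v]$, so $\nu$ is supported in this interval. The \emph{current} drawn from group $i$ is
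\begin{equation}\label{eq:cur}
j_i=\frac12\int(v_i-z)\,d(pm_i\nu+\nu_i).
\end{equation}
Let $\mathcal J(v)\subset\R^3$ be the set of currents of balanced triples, and put $\osc v=\max v-\min v$. Using $\psi=z$ and $\psi=z^2$ on the interval gives
\begin{equation}\label{eq:pass}
\sum_ij_i=0,\qquad
\langle j,v\rangle=\frac38\sum_i\int(v_i-z)^2\,d(pm_i\nu+\nu_i)\ge0.
\end{equation}
Moreover, $|j|\le(r+1)\osc v$, and $\mathcal J(cv+b\mathbf1)=c\mathcal J(v)$ for $c>0$.

The pairs $(z,v)$ without a tie form an open set on which $\chi$ is locally constant. Hence weak limits of balanced triples are balanced, and $\mathcal J$ has a closed graph. For the same reason $\mathcal J(v)$ is nonempty: extend $\chi$ arbitrarily to the ties and take a limit point of the time-averaged laws of the chain.

\begin{lemma}\label{lem:uniq}
If $pm\ge20$, then $\mathcal J(v)$ is a single point $j(v)$ for almost every $v$.
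\end{lemma}

\begin{proof}
Put $\omega_i=(pm_i+1)/r$, so that $\sum_i\omega_i\le1.1$ and $\max_i\omega_i\le0.6$. For a word $w$ of $k$ moves, let $\omega(w)$ be the product of its weights. Define $c_\emptyset=e_1$ and $c_{wi}=(c_w+e_i)/2$ in $\R^3$. After the moves $w$, a chain started in $[\min v,\max v]$ lies within $2^{-k}\osc v$ of $\langle c_w,v\rangle$. Call $w$ \emph{critical} if this interval contains one of the three midpoints $(v_i+v_{i'})/2$.

We claim that $\sum_{w\text{ critical}}\omega(w)<\infty$ for almost every $v$. By invariance, take $v$ uniform on the unit circle of $\mathbf1^\perp$. If $c_w$ is at distance at least $2^{-k/2}$ from the three points $(e_i+e_{i'})/2$, then $w$ is critical with probability $O(2^{-k/2})$. Such words of length $k$ contribute $O((1.1/\sqrt2)^k)$ in expectation.

For the other words, note that the last $\lfloor k/2\rfloor$ letters confine $c_w$ to a copy of the simplex scaled by $2^{-\lfloor k/2\rfloor}$. Different endings give copies with disjoint interiors, so only $O(1)$ endings are possible. These words have total weight $O((0.6\cdot1.1)^{k/2})$. Both bounds are summable, which proves the claim.

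Fix such a $v$ with distinct entries, and choose $k_0$ so that the critical words of length at least $k_0$ have total weight at most $1/2$. Couple the stationary chains of two balanced triples as follows. With probability $\vartheta=r/(r+1)$ they make a common move $i$, drawn proportionally to $m_i$. Otherwise each uses its own probabilities $d\nu_i/d\nu$, and these are maximally coupled.

The first $k_0$ moves agree with probability at least $\vartheta^{k_0}$. A first disagreement immediately after the word $w$ requires $w$ to be critical, and has probability at most $\vartheta^{|w|}\omega(w)$. Hence, from any two positions, the moves agree forever with probability at least $\vartheta^{k_0}/2$. Restarting after each disagreement shows that almost surely the moves eventually agree and the distance between the chains tends to zero. At every step,
\[
j_i=\tfrac{r+1}2\E\left[(v_i-z)\mathbf 1\{\text{the next move is }i\}\right],
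\]
so the two currents are equal.
\end{proof}

For three distinct angles $\theta_1,\theta_2,\theta_3$, put $v_i^\varphi=\cos(\theta_i-\varphi)$. Modulo constant vectors, $v^\varphi$ traces a nondegenerate centred ellipse. Under the hypothesis of Lemma~\ref{lem:uniq}, $j(v^\varphi)$ is thus defined for almost every $\varphi$. The \emph{response} of the relay is
\[
\kappa=\frac1{2\pi}\int_0^{2\pi}\sum_ij_i(v^\varphi)e^{\ii(\theta_i-\varphi)}\,d\varphi.
\]
By Eq.~\eqref{eq:pass}, $\re\kappa\ge0$. Also, $2\pi\im\kappa$ is the circulation $\oint\sum_ij_i\,dv_i$, which would vanish if $j$ were a gradient. Negating the angles conjugates $\kappa$.

\begin{lemma}\label{lem:circ}
Let $p,q\in(0,1]$ be distinct. There are an integer $m\ge20/\min\{p,q\}$, weights $w_1,w_2\ge0$ and angle triples $\theta^{(1)},\theta^{(2)}$ with the following property. If $\kappa_p^{(n)}$ is the response of type $(m,n)$ with angles $\theta^{(n)}$, and $\kappa_p=\sum_nw_n\kappa_p^{(n)}$, then
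\[
\im\kappa_p=-\tfrac12,\qquad\im\kappa_q=0.
\]
\end{lemma}

\begin{proof}
Put $K_i=\int(v_i-z)\,d\nu_i$ and $\bar v=\sum_im_iv_i/\sum_im_i$. Eliminating $\int z\,d\nu$ by means of $\sum_ij_i=0$ gives
\[
2\sum_ij_i\,dv_i=d\Big(\frac p2\sum_im_i(v_i-\bar v)^2\Big)+\sum_iK_i\,d(v_i-\bar v).
\]
Only the last term contributes to the circulation, and $|K_i|\le\osc v$.

Let $m\to\infty$, with $v=(b_1,-b_1,b_2)$ having distinct entries. Dividing Eq.~\eqref{eq:bal} by $m$ shows that every limit of $\nu$ is stationary for fair moves towards $\pm b_1$. By binary expansion, this limit is the law of $z=b_1\xi$, with $\xi$ uniform on $[-1,1]$. It gives no mass to ties. In the limit, groups 1 and 2 always contain an activated node, while group 3 does so with probability $1-(1-p)^n$.

Let $v_*$ be the activated value farthest from $z$. The limiting differential form is
\[
\E[(v_*-z)\,dv_*]=d\left(\tfrac12\E(v_*-z)^2-\tfrac16b_1^2\right)+\E[v_*\xi]\,db_1.
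\]
If group 3 is inactive, then $\E[v_*\xi]=-b_1/2$, which contributes no circulation. If it is active, then $\E[v_*\xi]=b_1f(b_2/b_1)$, where $f$ is even and continuous, and
\[
f(s)=\begin{cases}-1/2,&0\le s\le1,\\ (s+1)^2(s-3)/16,&1\le s\le3,\\ 0,&s\ge3.\end{cases}
\]
Indeed, in the middle range $v_*/b_1$ equals $s$ for $\xi<(s-1)/2$ and equals $-1$ otherwise.

Along $b_1=\cos\varphi$, $b_2=2\cos\varphi+\eta\sin\varphi$, integration by parts gives
\[
\oint b_1f(b_2/b_1)\,db_1=-\frac\eta2\int_0^{2\pi}f'(2+\eta\tan\varphi)\,d\varphi.
\]
Since $f'$ is bounded and $f'(2)=3/16$, we can fix a small $\eta>0$ for which this is nonzero. Let $\theta_i$ be the angular positions of $(1,0)$, $(-1,0)$ and $(2,\eta)$ on their circumcircle. Up to scaling and the addition of constant vectors, the curve is then $v^\varphi$.

By bounded convergence, $\im\kappa_p^{(n)}\to c_0(1-(1-p)^n)$, where $c_0\ne0$ does not depend on $p$ or $n$. The determinant of the two required equations for $w_1,w_2$ tends to $c_0^2pq(p-q)\ne0$. They therefore have a real solution for large $m$. If some $w_n$ is negative, negate both $w_n$ and $\theta^{(n)}$.
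\end{proof}

We fix these parameters, which depend only on $p$ and $q$.

\subsection{Limit of Large Cliques}

A \emph{circuit} has a finite set of cells $\alpha$, with masses $\mu_\alpha>0$ summing to one, and finitely many components $g$ with weights $w_g>0$. A component is either a \emph{link}, whose terminals are two distinct cells, or a relay, whose terminals are three cells that need not be distinct. We require the links to connect all cells. For a link, set $\mathcal J(v)=\{p(v_1-v_2)(1,-1)\}$.

Functions on cells carry the inner product of $L^2(\mu)$, and $y|_g$ denotes the values of $y$ at the terminals of $g$. A \emph{solution} is an absolutely continuous path $u(t)$ of mean zero, with $\|u(0)\|\le1$, such that for almost every $t$
\begin{equation}\label{eq:circuit}
\langle\dot u,y\rangle=-\sum_gw_g\,j_g(t)\cdot y|_g\quad\text{for all }y,\qquad j_g(t)\in\mathcal J_g(u(t)|_g).
\end{equation}

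For a large integer $M$, build $\mathcal G_M$ from a clique of $\lceil M^2\mu_\alpha\rceil$ nodes for each cell and $\lceil Mw_g\rceil$ copies of each component. A copy of a link is an edge between the two cliques. A copy of a relay is a new node joined to $m_i$ nodes of its $i$th terminal clique. The clique nodes used are called \emph{ports}. There are $O(M)$ of them, so each can be given exactly one outside neighbour. The graph is connected and does not depend on the activation probability.

\begin{lemma}\label{lem:fluid}
Run SGG with $p>0$ on $\mathcal G_M$, from arbitrary states of zero sum and norm $M$. Let $u^M(t)$ be the clique means after $\lfloor NMt\rfloor$ iterations. Every sequence $M\to\infty$ has a subsequence along which $u^M$ converges in law, locally uniformly, to a random solution $u$. For each $t>0$, jointly with this convergence, $\|x(\lfloor NMt\rfloor)\|/M\to\|u(t)\|$.
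\end{lemma}

\begin{proof}
It suffices to work on a finite interval $[0,T]$. Constants may depend on $T$, $p$ and the circuit. Since $\|x\|\le M$, we have $\|u^M\|\le1$. The relay values sum to $O(M^{3/2})$, so the mean of $u^M$ tends to zero.

Let $\rho(t)$ be the largest difference of values within one clique. Eq.~\eqref{eq:energy} and Lemma~\ref{lem:p} give $\E\int_0^\infty F_1(x)\,dt\le2M/p$. Each node of a clique attaining $\rho$ contributes at least $\rho^2/4$ to $F_1$. Each relay contributes at least its squared difference from any of its ports. Writing $z$ for a relay value, we obtain
\begin{equation}\label{eq:apriori}
\E\int_0^T\rho^2\,dt=O(1/M),\qquad
\E\int_0^T\frac1M\sum_{\text{relays}}z^2\,dt=O(1).
\end{equation}

In the time variable $t$, each node wakes at rate $M$. A port that differs from its outside neighbour by more than $\rho$ selects that neighbour with probability $p+o(1)$. The term $o(1)$ comes from the fallback. If the difference is at most $\rho$, an exchange transfers at most $\rho/2$. We may thus compute drifts as if each port held its clique mean and selected its outside neighbour with probability $p$. By Eq.~\eqref{eq:apriori}, the resulting error per wake-up, averaged over copies and integrated over time, tends to zero in mean.

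The martingale part of $u^M$ has variance $O(M^{-4}\E\sum\Delta^2)=O(M^{-2})$. Its drift is $O(1+\rho+M^{-1}\sum|z|)$, which is bounded in $L^2(dt\times\Pr)$. Hence $u^M$ is tight, with absolutely continuous limits.

For a relay component $g$, let $\nu_i^M$ be the average over its copies of the measure $\chi_i^M(t)\,\delta_{z(t)}(dz)\,dt$. Here $\chi_i^M(t)$ is the probability that the copy, on waking, selects group $i$. These random measures are tight by Eq.~\eqref{eq:apriori}. Pass to a subsequence and a Skorokhod representation in which they and $u^M$ converge almost surely, and $\int\rho^2dt\to0$. Disintegrate the limits as $\nu_{i,t}(dz)\,dt$.

On any compact set of pairs $(t,z)$ that are not ties for $u(t)|_g$, we have $\chi_i^M=\chi_i(z,u(t)|_g)$ once $\rho$ and $u^M-u$ are small. Thus $\nu_{i,t}=\chi_i\sum_{i'}\nu_{i',t}$ off the ties, for almost every $t$.

For $\psi\in C_c^1$, the average of $\psi(z)$ over the copies is bounded. Its martingale part has variance $O(M^{-2}\E\sum\Delta^2)=O(1)$. Its integrated drift, divided by $M$, therefore tends to zero. This quotient also tends to the time integral of the left side of Eq.~\eqref{eq:bal}. Using rational time intervals and a countable dense family of $\psi$, we conclude that $(\nu_{i,t})$ is balanced for almost every $t$.

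The second moment bound in Eq.~\eqref{eq:apriori} lets us pass to the limit in the integrals of $v_i-z$ that form the drift of $u^M$. This gives the currents in Eq.~\eqref{eq:cur}. A link is selected from each of its two ends with probability $p$ and transfers half the difference, which gives its stated current. Hence Eq.~\eqref{eq:circuit} holds.

Finally, Eq.~\eqref{eq:apriori} implies $\E\int_0^T\big|\|x\|^2/M^2-\|u^M\|^2\big|\,dt\to0$. Since $\|x\|$ is nonincreasing and $u$ is continuous, averaging over short intervals on either side of $t$ proves the last assertion.
\end{proof}

\subsection{Emulation of a Linear Drift}

Let $\mu$ be the standard Gaussian measure on $\R^d$. Write $u=\sum_ku_k$ for the Hermite expansion of $u\in L^2(\mu)$, and identify $u_k$ isometrically with a symmetric $k$-tensor. We use Mehler's formula \cite[Ch.~4]{janson}: if $X,X'$ are jointly Gaussian, each with law $\mu$, and $\E XX'^T=\Sigma$, then $\|\Sigma\|\le1$ and
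\begin{equation}\label{eq:mehler}
\E\,y(X)u(X')=\sum_k\langle y_k,\Sigma^{\otimes k}u_k\rangle.
\end{equation}
For a matrix $B$, let $B^{[k]}$ be the sum of its actions on the $k$ tensor factors.

Let $S\succeq I$ be real symmetric and $A$ real antisymmetric, with $S+\ii A\succeq0$. Put
\[
\sigma_p=p+2\re\kappa_p,\qquad B_p=\sigma_pS-2(\im\kappa_p)A,\qquad
\mathcal P_t^pu=\sum_k(e^{-tB_p})^{\otimes k}u_k.
\]
By Lemma~\ref{lem:circ}, $B_p=\sigma_pS+A$, whereas $B_q=\sigma_qS$.

\begin{lemma}\label{lem:emul}
Fix $\zeta>0$ and finitely many times $t>0$. There is a circuit whose cells partition $\R^d$, with their Gaussian masses, such that at these times every solution satisfies
\[
\|u(t)-\mathcal P_t^pu(0)\|\le\zeta.
\]
The same circuit has this property with $q$ in place of $p$. Moreover, every linear function of unit norm is within $\zeta$ of its cellwise average.
\end{lemma}

\begin{proof}
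We construct circuits indexed by $R$ and let $R\to\infty$. All estimates are uniform over solutions. The argument is written for $p$ and is identical for $q$.

\emph{Step 1: the circuit.} Let $G$ have law $\mu$. Let $Z$ be an independent circularly symmetric complex Gaussian vector with $\E ZZ^*=S+\ii A$. For small $h>0$, define the random loop
\[
X_\theta=(I-hS)^{1/2}G+\sqrt{2h}\,\re(e^{\ii\theta}Z).
\]
Its law is invariant under shifts of $\theta$, each $X_\theta$ has law $\mu$, and
\[
\Sigma_\theta=\E X_\theta X_0^T=I-h(S-S\cos\theta+A\sin\theta).
\]
Write $\E_h$ for expectation at scale $h$, and set
\[
\E^*=\frac1R\sum_{\ell=R+1}^{2R}2^\ell\,\E_{2^{-\ell}},\qquad h_*=4^{-R},\qquad
\|u\|_*^2=\sum_k\min\{k,4^R\}\|u_k\|^2.
\]
Choose a finite partition into sets of positive mass such that every polynomial $y$ of degree at most $R$ is within $8^{-R}\|y\|$ of its cellwise average. This is possible because these polynomials form a finite-dimensional space.

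Join each ordered pair of distinct cells by a link of weight $(4h_*)^{-1}\Pr_{h_*}(X_0\in\alpha,X_\pi\in\alpha')$. These weights are positive for large $R$. For $n=1,2$, give each ordered triple of cells a relay of type $(m,n)$ with weight
\[
w_n\E^*\mathbf1\{X_{\theta_i^{(n)}}\in\alpha_i\text{ for }i=1,2,3\},
\]
omitting zero weights. For $y$ constant on cells, Eq.~\eqref{eq:circuit} becomes $\langle\dot u,y\rangle=-\Lambda(y)$, where
\begin{equation}\label{eq:form}
\Lambda(y)=\frac p{2h_*}\sum_k\left\langle y_k,\left(I-(I-2h_*S)^{\otimes k}\right)u_k\right\rangle
+\sum_nw_n\E^*\sum_iJ_i^{(n)}y(X_{\theta_i^{(n)}}).
\end{equation}
Here $J^{(n)}$ is the current of the relay attached to the three cells that contain the sampled points.

For $y=u$ the relay terms are nonnegative by Eq.~\eqref{eq:pass}. Also, $(1-e^{-2h_*k})/(2h_*)\ge\frac13\min\{k,4^R\}$. Therefore $\|u(t)\|$ is nonincreasing and
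\begin{equation}\label{eq:budget}
\int_0^\infty\|u(t)\|_*^2\,dt\le\frac3{2p}.
\end{equation}
Eq.~\eqref{eq:form} defines a functional on all of $L^2(\mu)$, of norm $O(4^R\|u\|)$. By the choice of partition, every polynomial of degree at most $R$ satisfies
\begin{equation}\label{eq:poly}
\langle\dot u,y\rangle=-\Lambda(y)+O(2^{-R})\|u\|\|y\|.
\end{equation}

\emph{Step 2: higher harmonics are small.} For $u\in L^2(\mu)$, write the Fourier expansion along the loop as
\[
u(X_\theta)=u^\circ+2\re(\hat ue^{\ii\theta})+\tilde u(\theta),
\]
where $u^\circ$ does not depend on $\theta$ and $\tilde u$ contains the frequencies of modulus at least two. Since $\Sigma_\theta$ is a contraction,
\begin{equation}\label{eq:taylor}
\Sigma_\theta^{\otimes k}=I+(\Sigma_\theta-I)^{[k]}+O(k^2h^2).
\end{equation}
The first two terms contain only the frequencies $0,\pm1$. By shift invariance, $\E_h|\hat u|^2$ is the first Fourier coefficient of $\theta\mapsto\E_hu(X_\theta)u(X_0)$. Likewise, $\E_h\tilde u(\theta)^2$ is the value of this function at zero minus its coefficients of orders $0,\pm1$. Eqs.~\eqref{eq:mehler} and \eqref{eq:taylor} therefore give
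\[
\E_h|\hat u|^2\le C\sum_k\min\{kh,1\}\|u_k\|^2,\qquad
\E_h\tilde u(\theta)^2\le C\sum_k\min\{k^2h^2,1\}\|u_k\|^2.
\]
Summing two geometric series shows that $\sum_{\ell=R+1}^{2R}\min\{k^22^{-\ell},2^\ell\}\le4\min\{k,4^R\}$. Consequently,
\begin{equation}\label{eq:harm}
\E^*|\hat u|^2\le C\|u\|_*^2,\qquad
\E^*\tilde u(\theta)^2\le\frac CR\|u\|_*^2.
\end{equation}

\emph{Step 3: the relays act linearly.} Fix a relay type and drop its index. Write $\hat u=|\hat u|e^{-\ii\varphi}$ and $\tilde V=(\tilde u(\theta_i))_i$. The terminal values are $u^\circ\mathbf1+2|\hat u|v^\varphi+\tilde V$. A shift of the loop multiplies $\hat u$ and $\hat y$ by the same phase. Hence, at each scale and given $\hat u\ne0$, the angle $\varphi$ is uniform and independent of $(|\hat u|,\hat y\overline{\hat u})$.

Put $J^0=2|\hat u|j(v^\varphi)$, with $J^0=0$ if $\hat u=0$. For $0<\eta\le1$, let
\[
e_\eta(\varphi)=\sup\{|j'-j(v^\varphi)|:j'\in\mathcal J(v'),\ |v'-v^\varphi|\le\eta\}.
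\]
This function is bounded. By Lemma~\ref{lem:uniq} and the closed graph property, it tends to zero almost everywhere as $\eta\to0$. Treating the cases $|\tilde V|\le2\eta|\hat u|$ and $|\tilde V|>2\eta|\hat u|$ separately gives
\[
|J-J^0|\le2|\hat u|e_\eta(\varphi)+C|\tilde V|/\eta.
\]
Using Eq.~\eqref{eq:harm} and independence, and letting $R\to\infty$ and then $\eta\to0$, we obtain $\E^*|J-J^0|^2=o(1)\|u\|_*^2$. Also, $\E^*|J|^2\le C\|u\|_*^2$ and $\sum_iJ_i=0$. Cauchy--Schwarz and Eq.~\eqref{eq:harm} for $y$ now give
\begin{align*}
\E^*\sum_iJ_iy(X_{\theta_i})
&=\E^*\sum_i2J_i^0\re(\hat ye^{\ii\theta_i})+o(1)\|u\|_*\|y\|_*\\
&=4\re\big(\kappa\,\E^*\hat y\overline{\hat u}\big)+o(1)\|u\|_*\|y\|_*.
\end{align*}
The second line uses $|\hat u|\hat y=\hat y\overline{\hat u}e^{-\ii\varphi}$ and averages over $\varphi$.

Let $y$ have degree at most a fixed $k_0$. The first Fourier coefficient in Eq.~\eqref{eq:taylor} gives
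\[
\E^*\hat y\overline{\hat u}=\frac12\sum_k\left(\langle y_k,S^{[k]}u_k\rangle+\ii\langle y_k,A^{[k]}u_k\rangle\right)+O(2^{-R})\|u\|\|y\|.
\]
The link term in Eq.~\eqref{eq:form} is $p\sum_k\langle y_k,S^{[k]}u_k\rangle+O(h_*)\|u\|\|y\|$. A solution has mean zero, so $\|u\|\le\|u\|_*$. Substituting into Eq.~\eqref{eq:poly}, we find that
\begin{equation}\label{eq:ode}
\|\dot u_k+B_p^{[k]}u_k\|=o(1)\|u\|_*\qquad(k\le k_0).
\end{equation}

\emph{Step 4: convergence in norm.} We have $\|e^{-tB_p}\|\le e^{-pt}$. Eqs.~\eqref{eq:budget} and \eqref{eq:ode}, with variation of constants, show that each fixed Hermite component of $u(t)-\mathcal P_t^pu(0)$ tends to zero, uniformly on bounded time intervals. On degrees above $k_0$, the operator $\mathcal P_t^p$ has norm at most $e^{-pk_0t}$. Thus $\mathcal P_t^p$ is norm continuous for $t>0$, and
\begin{equation}\label{eq:weak}
\langle u(t),\mathcal P_t^pu(0)\rangle=\|\mathcal P_t^pu(0)\|^2+o(1).
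\end{equation}
Fix $0<\tau<t$. By Eq.~\eqref{eq:budget}, for large $R$ there is $t'\in[t-\tau,t]$ with $\sum_{k>k_0}\|u_k(t')\|^2\le3/(2pk_0\tau)$. Then
\[
\|u(t)\|^2\le\|u(t')\|^2\le\|\mathcal P_{t'}^pu(0)\|^2+\frac3{2pk_0\tau}+o(1).
\]
Let $R\to\infty$, then $k_0\to\infty$, then $\tau\to0$. We obtain $\|u(t)\|^2\le\|\mathcal P_t^pu(0)\|^2+o(1)$. Together with Eq.~\eqref{eq:weak}, this proves the lemma.
\end{proof}

\subsection{Separation of the Averaging Times}

It remains to choose a drift matrix that decays much faster than its symmetric part.

\begin{theorem}\label{thm:main}
Let $p,q\in(0,1]$ be distinct. There are $C,\delta,\epsilon_1>0$, depending only on $p$ and $q$, with the following property. For every $0<\epsilon_0\le\epsilon_1$ there is a connected network on which, for all $0<\epsilon\le\epsilon_0$,
\[
T_p(\epsilon)\le\frac C{(\log\epsilon_0^{-1})^{\delta}}\min\left\{T_0(\epsilon),\ T_q(\epsilon),\ \frac{N\log\epsilon^{-1}}{\gamma_1}\right\}.
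\]
\end{theorem}

\begin{proof}
Define $\delta\in(0,1)$ by $\tan(\delta\pi/2)=1/\sigma_p$. Put $\beta=e^{-\sigma_q}/4$, $\epsilon_1=\min\{1/5,\beta\}$ and $d=\lceil\log\epsilon_0^{-1}\rceil$.

\emph{The matrix.} Let $U$ be the nilpotent lower shift on $\R^d$, and let
\[
H=(I-U)^\delta=I-\sum_{k\ge1}b_kU^k,
\]
where the binomial series has $b_k>0$. For $\xi\in\mathbb C^d$,
\[
\xi^*H\xi=\frac1{2\pi}\int_0^{2\pi}(1-e^{\ii\theta})^\delta\Big|\sum_k\xi_ke^{\ii k\theta}\Big|^2d\theta.
\]
The argument of $(1-e^{\ii\theta})^\delta$ has modulus at most $\delta\pi/2$. Hence the symmetric part of $H$ is positive definite, and $\sigma_p|\im\xi^*H\xi|\le\re\xi^*H\xi$.

Let $\lambda$ be the smallest eigenvalue of this symmetric part. It is simple by the Perron--Frobenius theorem, since all off-diagonal entries are negative. The number $\mathbf1^TH\mathbf1$ is the coefficient of $z^{d-1}$ in $(1-z)^{\delta-2}$, so
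\[
\lambda\le\frac1d\prod_{k=1}^{d-1}\Big(1+\frac{1-\delta}k\Big)\le e\,d^{-\delta}.
\]
Set $S=(H+H^T)/(2\lambda)$ and $A=\sigma_p(H-H^T)/(2\lambda)$. Then $S\succeq I$, $S+\ii A\succeq0$ and $B_p=\sigma_pH/\lambda$.

The Taylor coefficients $c_k$ of $\exp(-t(1-z)^\delta)$ are nonnegative. Therefore
\[
\|e^{-tH}\|\le\sum_{k<d}c_k\le2^d\sum_kc_k2^{-k}\le2^de^{-t/2}.
\]
For $t_0=\lceil4e\,d^{1-\delta}/\sigma_p\rceil$, it follows that $\|e^{-t_0B_p}\|\le2^de^{-2d}\le\epsilon_0$. Thus $\mathcal P_{t_0}^p$ has norm at most $\epsilon_0$ on functions of mean zero.

Take the circuit of Lemma~\ref{lem:emul} for the times $1$ and $t_0$, with $\zeta\le\epsilon_0$ as small as required below. The network is $\mathcal G_M$ for a large $M$.

\emph{Fast convergence at $p$.} Every solution at $p$ has $\|u(t_0)\|\le2\epsilon_0$. Lemma~\ref{lem:fluid} applies to arbitrary sequences of initial states, and SGG commutes with scaling. By bounded convergence, for all large $M$ and all initial states,
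\[
\E\|x(NMt_0)\|^2\le5\epsilon_0^2\|x(0)\|^2\le\epsilon_0\|x(0)\|^2.
\]
Iterating and applying Markov's inequality gives, for $\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:fast}
T_p(\epsilon)\le NMt_0\left\lceil\frac{3\log\epsilon^{-1}}{\log\epsilon_0^{-1}}\right\rceil
\le\frac{C'NM\log\epsilon^{-1}}{(\log\epsilon_0^{-1})^\delta},
\end{equation}
where $C'$ depends only on $p$ and $q$.

\emph{Slow convergence at $q$.} The operator $\mathcal P_1^q$ is self-adjoint. On functions of mean zero, its largest eigenvalue is $e^{-\sigma_q}$, with a linear unit eigenfunction $y$. Its norm on the orthogonal complement of $y$ in that space is strictly smaller, because $\lambda$ is simple. Consequently there is $c'>0$ such that every $u$ of mean zero with $\|u\|\le1$ and $\langle u,y\rangle\ge1/2$ satisfies
\[
\langle\mathcal P_1^qu,y\rangle\ge2\beta,\qquad
\langle\mathcal P_1^qu,y\rangle\ge(\tfrac12+c')\|\mathcal P_1^qu\|.
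\]
For small $\zeta$, every solution at $q$ with $\langle u(0),y\rangle\ge1/2$ thus satisfies
\begin{equation}\label{eq:cone}
\|u(1)\|>\beta,\qquad\langle u(1),y\rangle>\tfrac12\|u(1)\|.
\end{equation}

Call a nonzero state $x$ \emph{aligned} if the clique means $u$ of $Mx/\|x\|$ satisfy $\langle u,y\rangle\ge1/2$. Aligned states exist for large $M$: put the cellwise averages of $y$ on the cliques, put zero on the relays, and subtract the mean. The conditions in Eq.~\eqref{eq:cone} are open. So, by Lemma~\ref{lem:fluid}, the following holds for all large $M$ and every aligned state. With probability at least $1/2$, the state after $NM$ iterations is aligned and retains at least a fraction $\beta$ of the norm.

Put $k=\lfloor\log\epsilon^{-1}/\log\beta^{-1}\rfloor\ge1$. After $k$ such blocks, the relative error is at least $\beta^k\ge\epsilon$ with probability at least $2^{-k}>\epsilon$. Since the error is nonincreasing,
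\begin{equation}\label{eq:slow}
T_q(\epsilon)\ge NMk\ge\frac{NM\log\epsilon^{-1}}{2\log\beta^{-1}}.
\end{equation}

Eqs.~\eqref{eq:fast} and \eqref{eq:slow} give the comparison with $T_q$. The other two comparisons follow from $T_q(\epsilon)\le6T_0(\epsilon)$ and $T_q(\epsilon)\le8N\log\epsilon^{-1}/(q\gamma_1)$, which hold by Theorems~\ref{thm:time} and \ref{thm:comp} and Lemma~\ref{lem:p}.
\end{proof}

\begin{remark}
Taking $q=1$ and using Theorem~\ref{thm:comp} proves Eq.~\eqref{eq:summary}. This is compatible with the proofs in \cite{sgg}, which compare single steps from a common state and the resulting bounds. It shows that their monotonicity in $p$ does not extend to the long-run rate. Taking $p=1$ shows that the bound of \cite[Theorem 3]{gge} has no matching lower bound valid on all networks, unlike the bound for randomised gossip.
\end{remark}

\section{Conclusions}\label{sec:end}

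This paper determined the order of the averaging time of SGG at any fixed accuracy $\epsilon\le1/4$, on every connected network and for every activation probability. In that regime, greedy selection from the sample is optimal up to a constant. At high accuracy, any given $0<p<1$ beats both greedy and randomised gossip by an arbitrarily large factor on suitable networks. These networks are specially designed, and the proof gives no explicit bound on their size. The exact growth of the ratio in Eq.~\eqref{eq:summary} and the high-accuracy order on random geometric graphs are not determined here.

\end{document}
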